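\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\half}{\frac12}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\title[Uniform rates for controlled Ginzburg-Landau]{Uniform Convergence Rates and Resonant Time Steps for an Optimally Controlled Ginzburg-Landau Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The cost of a transition in time $T$ between the stable states of the one-dimensional real Ginzburg-Landau equation with interface width $\delta$ is approximated by linear finite elements and the explicit Symplectic Euler method. The potential is modified at large amplitudes, and the discrete stable states serve as start and target. For $T\ge\delta$ and steps that are small compared with $\delta$, the error is at most
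$C\big(\delta^{-3}\Delta x^2+\delta^{-1}(1+(\delta T)^{-1/2})\Delta t\big)$,
provided $2/\Delta t$ keeps a prescribed, mesh-independent distance from the large eigenvalues of the discrete diffusion operator. The constant is independent of $T$, of the terminal penalty, and of $\delta\le\delta_1<1/\pi$. Neither a CFL condition nor an assumption on the minimizers is needed. For large $T$ and large penalties, convergence fails along a sequence of resonant time steps.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the finite element and Symplectic Euler discretization of an optimal control problem studied by Sandberg \cite{S}. We remove the unverified hypothesis on which his time discretization theorem rests. We also obtain constants that remain useful for thin interfaces, long horizons and large terminal penalties.

The problem comes from the equation
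\[
\vp_t=\delta\vp_{xx}-\delta^{-1}V'(\vp)+\sqrt\ve\,\eta,\qquad \vp(t,0)=\vp(t,1)=0,
\]
with space-time white noise $\eta$ and the potential $\frac14(\vp^2-1)^2$. For $\delta<1/\pi$ the noiseless equation has two stable states, $\vp_+>0$ and $\vp_-=-\vp_+$. For small $\ve$, the probability of passing from one to the other is governed by an action functional \cite{FJL}, which was minimized numerically in \cite{ERV}. We consider the value
\begin{equation}\label{eq:value}
u=\min\Big\{\half\int_0^T\|\alpha\|_{L^2}^2\,dt+K\|\vp(T)-\vp_-\|_{L^2}^2\Big\},
\end{equation}
where the state and the control are related by
\begin{equation}\label{eq:flow}
\vp_t=\delta\vp_{xx}-\delta^{-1}V'(\vp)+\alpha,\qquad \vp(0)=\vp_+.
\end{equation}
Here $0<K\le\infty$, and $K=\infty$ stands for the constraint $\vp(T)=\vp_-$.

As in \cite{S}, the potential is modified for large arguments. We assume throughout that $V$ is smooth and even, equals $\frac14(\vp^2-1)^2$ on $[-s,s]$ for some $s\ge2$, satisfies $V'\ge0$ on $[1,\infty)$, and has bounded second and third derivatives. The appendix shows that one fixed $V$ of this kind gives the same value $u$ as the quartic for all $\delta$, $K$ and $T\ge\delta$.

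Let $\bar u$ be the value obtained when \eqref{eq:flow} is discretized by continuous piecewise linear elements on a uniform mesh of size $\Delta x$, and $\vp_\pm$ are replaced by the nearby finite element equilibria. Let $\tilde u$ be the value when, in addition, forward Euler with step $\Delta t=T/N$ is used. The optimality system for $\tilde u$ is the Symplectic Euler scheme.

Fix $\delta_1<1/\pi$. We prove that there are positive constants $c_1$, $C_1$ and $C$, depending only on $V$ and $\delta_1$, with the following property. If $\delta\le\delta_1$, $T\ge\delta$, $0<K\le\infty$ and $\Delta x,\Delta t\le c_1\delta$, then
\begin{equation}\label{eq:main1}
|u-\bar u|\le C\delta^{-3}\Delta x^2 .
\end{equation}
If moreover every eigenvalue $\mu>1/\Delta t$ of the finite element discretization of $-\delta\,d^2/dx^2$ satisfies
\begin{equation}\label{eq:NR0}
\Big|\mu-\frac2{\Delta t}\Big|\ge C_1\big(\delta^{-3/2}+K^{-1}\delta^{-3}\big),
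\end{equation}
then
\begin{equation}\label{eq:main2}
|u-\tilde u|\le C\Big(\frac{\Delta x^2}{\delta^3}+\Big(1+\frac1{\sqrt{\delta T}}\Big)\frac{\Delta t}{\delta}\Big).
\end{equation}
Condition \eqref{eq:NR0} holds automatically when $12\delta\Delta t\le\Delta x^2$, but it is much weaker than this CFL condition. For fixed $\delta,K,T$ and any $\Delta x$, it excludes only $O(\sqrt n)$ of the step numbers $N\le n$. Thus the explicit scheme keeps its order far inside the region where forward Euler is unstable. Some such condition is necessary: for large $T$ and $K$ we exhibit $\Delta x,\Delta t\to0$, with $2/\Delta t$ within $2/\delta$ of an eigenvalue, along which $\limsup\tilde u<u$.

The closest earlier results are Corollary 3.10 and Theorem 4.1 of \cite{S}, proved by means of Hamilton-Jacobi equations as in \cite{SS}. They give the orders $\Delta x^2$ and $\Delta t$, with constants that depend on $K$ and contain the factor $\exp(T\sup|V''|/\delta)$. The temporal estimate there assumes $\Delta t\le r(\Delta x)$ for an unspecified function $r$, and a mesh-independent $H^1$ bound on the difference quotients of the discrete states. The target in \cite{S} is $\vp_-$ itself. It has to be discretized here, since otherwise $\bar u\to\infty$ as $K\to\infty$. Theorem 3.6 of \cite{S} also covers other initial states, which we do not treat. We do not claim that our powers of $\delta$ are optimal.

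For implicit discretizations of tracking problems on a fixed horizon, error estimates near local minimizers satisfying second order conditions are given in \cite{NV}. For the Allen-Cahn equation, Chrysafinos and Plaka \cite{CP} obtain estimates with polynomial dependence on the inverse interface width. Minimum action methods for ordinary differential equations are analyzed in \cite{WYZ,HJS1,J}. For fully discrete stochastic PDEs with a one-point terminal observation, Hong, Jin and Sheng \cite{HJS2} prove convergence of the minima by $\Gamma$-convergence, for exponential and implicit schemes.

Our proofs use the gradient structure of \eqref{eq:flow} and several known tools. These are elliptic reconstruction \cite{MN}, reparametrization of the action \cite{HV}, Newton's equation for its minimizers (see e.g.\ \cite{GLR}), paths made of nucleation and wall motion \cite{ERV,KORV}, the spectral gap near a wall \cite{CaP}, invariant cones \cite{MS}, and Lyapunov-Schmidt elimination of high modes \cite{AZ}. The two main new steps are a bound on the length of optimal paths that is uniform in $T$, and the treatment of the unstable modes of the explicit scheme. The counterexample is related to the spurious period two solutions of explicit schemes \cite{St}.

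\emph{Notation:} The spatial $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_1$ is the $H^1$ norm. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $V$ and $\delta_1$.

\emph{Outline:} Section \ref{sec:prel} gives bounds for the value and the minimizers. Estimate \eqref{eq:main1} is proved in Section \ref{sec:space} and estimate \eqref{eq:main2} in Section \ref{sec:time}. Section \ref{sec:res} contains the counterexample.

\section{Preliminaries}\label{sec:prel}
From now on space and time are measured in units of $\delta$. This leaves the action unchanged and turns \eqref{eq:flow} into $\vp_t=\vp_{xx}-f(\vp)+\alpha$ for $0<t<S$, $0<x<L$, where $f=V'$. The new parameters are
\begin{equation}\label{eq:scale}
L=\frac1\delta,\quad S=\frac T\delta,\quad \kappa=K\delta,\quad h=\frac{\Delta x}\delta,\quad \tau=\frac{\Delta t}\delta,\quad U=1+\frac L{\sqrt S}.
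\end{equation}
The standing assumptions are $L\ge L_1:=1/\delta_1>\pi$, $S\ge1$, $0<\kappa\le\infty$ and $h,\tau\le c_1$. The constant $c_1$ will be decreased finitely many times. Note that $U\le2L$ and $\|v\|_{L^\infty}\le\|v\|_1$ on $H^1_0(0,L)$. The energy is
\[
E(\vp)=\int_0^L\big(\tfrac12\vp_x^2+V(\vp)\big)dx .
\]
Since $V\ge0$ and $V''$ is bounded, $\|f(\vp)\|^2\le CE(\vp)$.

Let $X_h\subset H_0^1(0,L)$ be the finite element space and $P_h$ the $L^2$ projection onto it. Define $A_h$ on $X_h$ by $(A_hv,w)=(v_x,w_x)$. The undiscretized problem is included as $h=0$, with $X_0=L^2$ and $A_0=-d^2/dx^2$ on $H^2\cap H_0^1$. The gradient and Hessian of $E$ are
\[
G_h(\vp)=A_h\vp+P_hf(\vp),\qquad H_h(\vp)=A_h+P_hf'(\vp).
\]
The index is dropped when it is clear. A \emph{path} is an element of $H^1(0,S;X_h)\cap L^2(0,S;D(A_h))$, and its action is $\cI(\vp)=\half\int\|\vp_t+G_h(\vp)\|^2dt$. With $\vp_\pm^h$ as in Lemma \ref{lem:stable} below, put
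\begin{equation}\label{eq:uh}
u_h=\min\big\{\cI(\vp)+\kappa\|\vp(S)-\vp_-^h\|^2:\ \vp(0)=\vp_+^h\big\}.
\end{equation}
Thus $u_0=u$, and $u_h=\bar u$ for $h>0$. Minimizers exist by the direct method. A path of duration less than $S$ may be used as a competitor, since waiting at $\vp_+^h$ is free.

We pass between $X_0$ and $X_h$ by the nodal interpolant $R$, which in one dimension is the Ritz projection, and by the elliptic reconstruction $\Lambda\vp=A_0^{-1}(G_h(\vp)-f(\vp))$. Both maps are odd.

\begin{lemma}\label{lem:transfer}
Let $(k,l,\cT)$ be $(0,h,R)$ or $(h,0,\Lambda)$. For $\vp\in D(A_k)$,
\begin{align*}
G_l(\cT\vp)&=P_l\big(G_k(\vp)+f(\cT\vp)-f(\vp)\big),\\
\cT\vp-\vp&=\pm(1-R)A_0^{-1}\big(G_k(\vp)-f(\vp)\big).
\end{align*}
The operator $(1-R)A_0^{-1}$ has norm at most $Ch^2$ on $L^2$, and at most $Ch$ from $L^2$ to $H^1$.
\end{lemma}
\begin{proof}
The identities follow from $A_hR=P_hA_0$, which also gives $R\Lambda\vp=\vp$. The bounds are the usual interpolation estimates.
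\end{proof}

We use the following facts on the Chafee-Infante problem \cite{CI}, \cite[Section 5.3]{H}. For each $L>\pi$ the map $G_0$ has finitely many zeros, all bounded by $1$ in modulus. Exactly one, $\vp_+$, is positive, and it minimizes $E$. All zeros other than $\vp_\pm$ are linearly unstable. Let $\theta(x)=\tanh(x/\sqrt2)$ be the wall profile, $c_0=\int_{\mathbb R}\theta'^2$ its energy, and $\varrho(x)=\min(x,L-x)$.

\begin{lemma}\label{lem:stable}
We have $E(\vp_+)<c_0$, $\,1-\vp_++|\vp_+'|\le Ce^{-c\varrho}$ and $(H_0(\vp_+)v,v)\ge c\|v\|_1^2$. In an $H^1$ ball of fixed small radius about $\vp_+$ the map $G_h$ has exactly one zero $\vp_+^h=:-\vp_-^h$, and $\|\vp_+^h-\vp_+\|_1\le Ch$. In both cases of Lemma \ref{lem:transfer}, the function $d=\vp_+^l-\cT\vp_+^k$ satisfies $\|d\|+\|A_ld\|\le Ch^2$.
\end{lemma}
\begin{proof}
The energy bound follows by comparison with $\theta(\varrho)$. On each subinterval of length $L_1$, a sine arch of height $(1-\pi^2/L_1^2)^{1/2}$ is a subsolution. Hence $\vp_+\ge c\min(1,\varrho)$. The maximum principle for $(1-\vp_+)''=\vp_+(1+\vp_+)(1-\vp_+)$ gives the decay of $1-\vp_+$, and interpolation gives that of $\vp_+'$.

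The operator $H_0(\vp_+)-2\vp_+^2$ annihilates the positive function $\vp_+$, so it is nonnegative. Poincar\'e's inequality on the two unit intervals at the boundary gives $\|v\|^2\le\half\|v_x\|^2+C\|\vp_+v\|^2$. Together with $H_0\ge A_0-1$ this proves coercivity.

It follows that $E$ is uniformly convex in an $H^1$ ball of fixed radius about $\vp_+$. By Lemma \ref{lem:transfer}, $\|R\vp_+-\vp_+\|_1\le Ch$ and $\|G_h(R\vp_+)\|\le Ch^2$. So $E|_{X_h}$ has a unique critical point in the ball, within $Ch^2$ of $R\vp_+$ in $H^1$. This gives $\|d\|\le Ch^2$ in both cases. Finally, $A_ld=-G_l(\cT\vp_+^k)+O(\|d\|)=O(h^2)$.
\end{proof}

The next lemma describes almost stationary states of low energy on long intervals.

\begin{lemma}\label{lem:wall}
Let $L_j\to\infty$, $0\le h_j\to0$, $\|G_{h_j}(\vp_j)\|\to0$ and $E(\vp_j)\le\frac{11}4c_0$. Along a subsequence, and up to the sign of $\vp_j$, one of the following holds.
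\begin{itemize}
\item[(a)] $\|\vp_j-\theta(\varrho)\|_1\to0$, and $H_{h_j}(\vp_j)\ge1$.
\item[(b)] $\|\vp_j-\theta(\varrho)\theta(\cdot-\xi_j)\|_1\to0$, where $\varrho(\xi_j)\to\infty$. The first eigenvalue of $H_{h_j}(\vp_j)$ tends to $0$ and the second is at least $1$. A first unit eigenvector differs from $e_j=c_0^{-1/2}\theta'(\cdot-\xi_j)$ by $o(1)$ in $L^2$.
\end{itemize}
The energy tends to $c_0$ in case (a) and to $2c_0$ in case (b). In particular, (a) applies to $\vp_+$.
\end{lemma}
\begin{proof}
To determine the shape of $\vp_j$ we may replace it by $\Lambda\vp_j$, and so assume $\vp_j''=f(\vp_j)+o(1)$ in $L^2$. The energy bounds $\vp_j$ in $L^\infty$. Every sequence of translates therefore has a subsequence converging in $C^1_{\rm loc}$ to a finite energy solution of $\vp''=f(\vp)$, either on the line or on a half-line with zero boundary value. These solutions are $\pm1$ and translates of $\pm\theta$. Each end of $(0,L_j)$ carries the energy $c_0/2$, and each interior wall carries $c_0$. Hence there is at most one interior wall. Far from the ends and the wall, $|\vp_j|$ is uniformly close to $1$. Testing the equation with $\vp_j\mp1$ on these at most two intervals shows that $\vp_j\mp1$ is small there in $H^1$. This proves the $H^1$ convergence.

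The operator $-d^2/dx^2+3\theta^2-1$ on the line has spectrum $\{0,\frac32\}\cup[2,\infty)$, and its kernel is spanned by the even function $\theta'$. Its Dirichlet realization on the half-line is thus at least $\frac32$. Localizing with a slowly varying partition of unity gives
\[
\|v_x\|^2+(f'(\vp_j)v,v)\ge\big(\tfrac32-o(1)\big)\|v\|^2-\tfrac32(v,e_j)^2,\qquad v\in H_0^1,
\]
where the last term is absent in case (a). In case (b) the left side is $o(1)$ when $v$ is a cut-off and interpolated version of $e_j$. The min-max principle completes the proof.
\end{proof}

We now bound the value, using paths of the type in \cite{ERV,KORV}.

\begin{thm}\label{thm:size}
We have $u\le CU$. There are constants $L_0,S_0\ge1$ such that $u\le3c_0$ whenever $L\ge L_0$ and $S\ge S_0L^2$.
\end{thm}
\begin{proof}
It suffices to take $\kappa=\infty$.

\emph{Step 1.} Put $n=\lceil L/\sqrt S\rceil\le U$ and $\ell=L/n\in[\frac34,\sqrt S]$. Let $q$ be the mollification of $\dist(x,2\ell\mathbb Z)$ with a fixed even kernel supported in $[-\frac14,\frac14]$. For $0\le\xi\le\ell$ set $\psi_\xi=\vp_+\theta(q-\xi)$. With $\theta$ evaluated at $q-\xi$,
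\[
G_0(\psi_\xi)=\vp_+\theta(1-\vp_+^2)(1-\theta^2)-2\vp_+'q'\theta'+\vp_+\big((1-q'^2)\theta''-q''\theta'\big).
\]
This is bounded by $C\exp(-c|q-\xi|-c\dist(x,\ell\mathbb Z))$. Hence
\[
\|G_0(\psi_\xi)\|\le C\sqrt n\,g(\xi),\quad g(\xi):=e^{-c\min(\xi,\ell-\xi)},\qquad \|\partial_\xi\psi_\xi\|\le C\sqrt n .
\]
Let $\xi$ run from $0$ to $\ell$ with speed $3\ell/S+g(\xi)$. This takes time at most $S/3$, and the action is at most
\begin{equation}\label{eq:prop}
Cn\int\big(\ell/S+g(\xi)\big)\,d\xi\le Cn .
\end{equation}
The squared $H^2$ norms of $\psi_0-\vp_+$ and $\psi_\ell-\vp_-$ are at most $Cn$. Linear interpolation during a time $1/3$ at each end completes a path of action at most $Cn$.

\emph{Step 2.} Let $S\ge L^2$, so that $n=1$. We write $o(1)$ for quantities that are small when $r$ is large and $L$ is large depending on $r$. We claim that $\psi_r$ can be joined to $\vp_+$ with action $o(1)$, in a time bounded independently of $L$.

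The path $\psi+te^{-(1-t)A_0}(\psi'-\psi)$, $0\le t\le1$, joins a state $\psi$ to a state $\psi'$ with action at most
\begin{equation}\label{eq:join}
C\big(\|G_0(\psi)\|^2+\|\psi'-\psi\|_1^2\big).
\end{equation}
Let $\psi^\sharp$ equal $-\theta(\min(x,r-x))$ on $[0,r]$ and $\theta(\min(x-r,L-x))$ on $[r,L]$. By Lemma \ref{lem:wall}, $\|\psi^\sharp-\psi_r\|_1=o(1)$, so going from $\psi_r$ to $\psi^\sharp$ costs $o(1)$. Also $E(\psi^\sharp)\le2c_0-2\int_{r/2}^\infty\theta'^2$.

Now follow the gradient flow from $\psi^\sharp$, which costs nothing. Given $\sigma>0$, it reaches a state with $\|G_0\|\le\sigma$ within time $2c_0/\sigma^2$, having moved at most $2c_0/\sigma$ in $L^2$. The energy bound excludes case (b) of Lemma \ref{lem:wall}. So for small $\sigma=\sigma(r)$ and large $L$, this state is $o(1)$ close to $\vp_+$ or $\vp_-$ in $H^1$. It is close to $\vp_+$, because $\|\psi^\sharp-\vp_-\|\ge c\sqrt L$. A second use of \eqref{eq:join} proves the claim.

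The reversed path joins $\vp_+$ to $\psi_r$ with action $o(1)+2(E(\psi_r)-E(\vp_+))=2c_0+o(1)$. By the integral in \eqref{eq:prop}, going from $\psi_r$ to $\psi_{L-r}$ costs $CL^2/S+o(1)$. Since $\psi_{L-r}(x)=-\psi_r(L-x)$, the claim also joins $\psi_{L-r}$ to $\vp_-$ at cost $o(1)$. Choose $r$ large, and then $L_0$ and $S_0$.
\end{proof}

The following regularity bound is uniform in $S$ and $\kappa$. Here and below, terms containing $\kappa$ and $y$ are read as zero when $\kappa=\infty$.

\begin{thm}\label{thm:reg}
Let $h\ge0$ and let $\vp$ minimize \eqref{eq:uh}. Put
\[
\alpha=G(\vp)+\vp_t,\quad \beta=G(\vp)-\vp_t,\quad y=\vp(S)-\vp_-^h,\quad W=1+u_h .
\]
With $H=H(\vp(t))$ we have
\begin{equation}\label{eq:ab}
\alpha_t=H\alpha,\qquad \beta_t=-H\beta,\qquad (\alpha,\beta)\le0,
\end{equation}
and
\begin{multline}\label{eq:reg}
\sup_t\big(E(\vp)+\|\alpha\|_1^2+\|\beta\|_1^2\big)+\kappa\|y\|^2+\kappa\|Ay\|^2\\
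+\int_0^S\big(\|\alpha\|^2+\|\beta\|^2+\|A\alpha\|^2+\|A\beta\|^2\big)dt\le CW .
\end{multline}
\end{thm}
\begin{proof}
\emph{Step 1.} Since $\|\alpha\|^2-\|\beta\|^2=4\frac d{dt}E(\vp)$,
\begin{equation}\label{eq:energy}
E(\vp(t))+\frac14\int_0^t\|\beta\|^2\le E(\vp_+^h)+\frac{u_h}2 .
\end{equation}
The Euler-Lagrange equation is $\alpha_t=H\alpha$, with $\alpha(S)=-2\kappa y$ if $\kappa<\infty$. Differentiating $\vp_t+G(\vp)=\alpha$ in the sense of distributions gives $\vp_{tt}+H\vp_t=H\alpha$, that is, $\beta_t=-H\beta$. By parabolic smoothing, $\alpha$ is a strong solution on $[0,S)$ and $\beta$ on $(0,S]$.

Extend $\vp$ by the equilibrium $\vp_+^h$, and $\alpha$ by zero, to $t<0$. The differentiated equation then shows that $\vp_t$ has the initial value $\alpha(0)$. Thus $\beta(0)=-\alpha(0)$. The product $(\alpha,\beta)$ is constant in time, so it is nonpositive. If $\kappa=\infty$, the same argument in reversed time gives $\alpha(S)=-\beta(S)$.

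\emph{Step 2.} Since $f'$ is bounded, the standard energy estimates for a solution of $z_t+Hz=0$ read
\begin{gather}
\sup_t\|z\|_1^2+\int_0^S\|Az\|^2\le C\|z(0)\|_1^2+C\int_0^S\|z\|^2,\label{eq:maxreg}\\
\sup_{[t_0+\half,t_0+2]}\|z\|_1^2+\int_{t_0+\half}^{t_0+2}\|Az\|^2\le C\|z(t_0)\|^2,\label{eq:smooth}
\end{gather}
where times beyond $S$ are omitted. They apply to $\beta$ and to $\alpha(S-\cdot)$. Averaging \eqref{eq:smooth} over $t_0\in[S-1,S-\half]$ gives $\|\alpha(0)\|_1^2+\|\beta(S)\|_1^2\le CW$. This bounds $\beta(0)$, and also $\alpha(S)$ if $\kappa=\infty$.

If $\kappa<\infty$, then $\alpha(S)=-2\kappa y\in H^1_0$, so $\alpha$ and $\beta$ are continuous up to $t=S$. There the relation $\alpha+\beta=2G(\vp)$ reads
\[
Ay+\kappa y=\tfrac12\beta(S)-P\big(f(\vp(S))-f(\vp_-^h)\big).
\]
Taking the inner product with $\kappa Ay$ yields
\[
\kappa\|Ay\|^2+\kappa^2\|y_x\|^2\le C\big(\|\beta(S)\|_1^2+\kappa\|y\|^2\big)\le CW .
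\]
Hence $\|\alpha_x(S)\|^2\le CW$. Testing the equation for $\alpha$ with $\alpha_t$ now gives $\int\|\alpha_t\|^2\le CW$, and so $\|\alpha(S)\|^2\le CW$ as well. In both cases \eqref{eq:maxreg} completes the proof.
\end{proof}

\section{Discretization in space}\label{sec:space}
The consistency error of the finite element method does not vanish when a path is almost at rest. A direct comparison therefore gives a bound that grows with $S$. By a change of time we can pay for this error per unit length of the path instead.

\begin{lemma}\label{lem:reparam}
Let $h\ge0$, and let $\psi$ be a path with $\psi(0)=\vp_+^h$. Suppose $\psi_t+G_h(\psi)=a+r$, where $\|r(t)\|\le\eta$ for some $\eta>0$. Then
\[
u_h\le\half\int_0^S\|a\|^2dt+2\eta\int_0^S\|\psi_t\|\,dt+\kappa\|\psi(S)-\vp_-^h\|^2 .
\]
\end{lemma}
\begin{proof}
For $\nu>0$, traverse $\psi$ faster by the factor $m(t)=1+\eta/(\|\psi_t\|+\nu)$. The new path has duration at most $S$, and its action is
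\[
\half\int_0^S\big(m\|\psi_t\|^2+2(\psi_t,g+r)+m^{-1}\|g+r\|^2\big)dt,\qquad g=a-\psi_t .
\]
By the Cauchy-Schwarz inequality, $m^{-1}\|g+r\|^2\le\|g\|^2+\eta^2/(m-1)$. The integrand is therefore at most $\|a\|^2+4\eta\|\psi_t\|+\eta\nu$. Let $\nu\to0$.
\end{proof}

We thus need a bound on the length of optimal paths. The idea is that a slowly moving minimizer has at most one soft direction, and that \eqref{eq:ab} prevents it from oscillating in this direction.

\begin{thm}\label{thm:length}
In the setting of Theorem \ref{thm:reg}, assume $u_h\le u$. Then
\[
\int_0^S\big(\|\alpha\|+\|\beta\|+\|A\alpha\|+\|A\beta\|\big)dt\le\frac{CL}{\sqrt U}.
\]
\end{thm}
\begin{proof}
\emph{Step 1.} We have $W\le CU$. If $S\le S_0L^2$, then by \eqref{eq:reg} the integral is at most $C\sqrt{SU}\le CL/\sqrt U$. So let $S>S_0L^2$, in which case $U\le2$ and $W\le C$.

Let $\ve>0$ be a small constant, chosen at the end of the proof. Until then $c$ and $C$ do not depend on $\ve$. For an integer $i$, call $[i,i+1]$ \emph{slow} if $[i-1,i+2]\subset[0,S]$ and $\int_{i-1}^{i+2}(\|\alpha\|^2+\|\beta\|^2)\le\ve^2$. On a slow interval, \eqref{eq:smooth} gives
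\[
\|\alpha\|_1+\|\beta\|_1\le C\ve,\qquad
\int_i^{i+1}(\|A\alpha\|+\|A\beta\|)\le C\int_{i-1}^{i+2}(\|\alpha\|+\|\beta\|).
\]
The complement of the slow intervals has measure at most $C/\ve^2$, and it contributes at most $C/\ve$ to the integral. The union of the slow intervals has at most $C/\ve^2$ components. It therefore suffices to prove, for each component $J$, that
\begin{equation}\label{eq:J}
\int_J(\|\alpha\|+\|\beta\|)\,dt\le CL .
\end{equation}

\emph{Step 2.} We show that, if $\ve$ and $c_1$ are small, there is $\gamma\in[c,1]$ with the following two properties on $J$.
\begin{itemize}
\item[(i)] $H$ has at most one eigenvalue in $(-\gamma,\gamma)$, counted with multiplicity, and it lies in $[-\gamma/2,\gamma/2]$.
\item[(ii)] If this eigenvalue is present, with unit eigenvector $e(t)$, there are functions $\xi(t)\in\mathbb R$ and $n(t)\in L^2$ with $|\xi|\le CL$, $\xi'=(n,\vp_t)$, $\|n\|\le C$ and $|(n,e)|\ge c$.
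\end{itemize}
By (i) and continuity, the eigenvalue is present on all of $J$ or nowhere on it.

Note that $\|G(\vp)\|\le C\ve$ on $J$. If $L\ge L_0$, then \eqref{eq:energy}, Lemma \ref{lem:stable} and Theorem \ref{thm:size} give $E(\vp)\le\frac{11}4c_0$. After enlarging $L_0$, Lemma \ref{lem:wall} gives (i) and (ii) with $\gamma=1$, $\xi=\int_0^L(\vp-\vp^3/3)\,dx$ and $n=1-\vp^2$.

Next fix $L_*\in[L_1,L_0]$. There are finitely many equilibria on $(0,L_*)$, and their Hessians are Sturm-Liouville operators with simple eigenvalues. Choose $\gamma\le1$ so that all their nonzero eigenvalues have modulus at least $2\gamma$. Suppose $L\to L_*$, $h\to0$ and $\|G_h(\vp)\|\to0$, with bounded energy. After dilation to $(0,L_*)$, a subsequence of the states converges in $H^1$ to an equilibrium, by Lemma \ref{lem:transfer} and compactness. The eigenvalues and eigenvectors of $H_h(\vp)$ converge as well. Hence, for $L$ near $L_*$ and small $h$ and $\ve$, the continuous curve $\vp|_J$ stays near a single equilibrium, and (i) holds. In (ii) take for $n$ the dilated unit null vector of the Hessian at this equilibrium, and $\xi=(n,\vp)$. Finitely many such neighborhoods cover $[L_1,L_0]$.

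\emph{Step 3.} Let $\alpha_\pm$ and $\beta_\pm$ be the components in the spectral subspaces where $\pm H\ge\gamma$. Put $Y=\|\alpha_+\|+\|\alpha_-\|+\|\beta_+\|+\|\beta_-\|$. The time derivative of $H$ has norm at most $C\|\vp_t\|_{L^\infty}\le C\ve$. By (i) and the Riesz integral formula, the derivatives of the spectral projections obey the same bound. Hence \eqref{eq:ab} gives, almost everywhere on $J$,
\begin{equation}\label{eq:cone}
\begin{split}
\|\alpha_+\|'&\ge\gamma\|\alpha_+\|-C\ve\|\alpha\|,\\
\|\alpha-\alpha_+\|'&\le\tfrac\gamma2\|\alpha-\alpha_+\|+C\ve\|\alpha\| .
\end{split}
\end{equation}
The same inequalities hold for the pair $(\beta,\beta_-)$, and in reversed time for $(\alpha,\alpha_-)$ and $(\beta,\beta_+)$. Integrating the first inequality in the four cases gives
\begin{equation}\label{eq:Y}
\int_JY\le C+C\ve\int_J(\|\alpha\|+\|\beta\|).
\end{equation}
If there is no small eigenvalue, then $\|\alpha\|+\|\beta\|\le Y$ and \eqref{eq:J} follows.

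\emph{Step 4.} Otherwise choose $e(t)$ with $(n,e)\ge c$. It is then continuous. Put $p=(\alpha,e)$ and $q=(\beta,e)$. For small $\ve$, \eqref{eq:cone} shows that $k=\sqrt3\|\alpha_+\|-\|\alpha-\alpha_+\|$ satisfies $k'\ge\frac34\gamma k$. So the set $\{k<0\}=\{\|\alpha_+\|<\half\|\alpha\|\}$ is an initial segment of $J$. Likewise $\{\|\alpha_-\|<\half\|\alpha\|\}$ is a final segment. Their intersection $J_\alpha$ is an interval, possibly empty. On $J_\alpha$ we have $|p|>\|\alpha-pe\|$, so $p$ has constant sign there. Outside $J_\alpha$ we have $\|\alpha\|\le2Y$. Define $J_\beta$ in the same way. On $J_\alpha\cap J_\beta$ the inequality $(\alpha,\beta)\le0$ forces $pq<0$.

Thus $J$ splits into at most five intervals, on each of which there is a constant sign $\varsigma$ with
\[
\|\alpha\|+\|\beta\|\le\varsigma(p-q)+CY=2\varsigma(\vp_t,e)+CY .
\]
Multiply by $(n,e)\in[c,C]$ and use $\xi'=(n,e)(\vp_t,e)+O(Y)$. This gives $c(\|\alpha\|+\|\beta\|)\le2\varsigma\xi'+CY$. Integrating, and using $|\xi|\le CL$ and \eqref{eq:Y}, we obtain \eqref{eq:J} for small $\ve$.
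\end{proof}

We can now prove \eqref{eq:main1}.

\begin{thm}\label{thm:space}
For $L\ge L_1$, $S\ge1$, $0<\kappa\le\infty$ and $0<h\le c_1$,
\[
|u-u_h|\le CLh^2 .
\]
\end{thm}
\begin{proof}
Choose the case $(k,l,\cT)$ of Lemma \ref{lem:transfer} for which $u_k\le u_l$. Then $u_k\le u\le CU$, so Theorems \ref{thm:reg} and \ref{thm:length} apply to a minimizer $\vp$ for $u_k$. We must show that $u_l\le u_k+CLh^2$. With $d$ from Lemma \ref{lem:stable}, put
\[
\psi=\cT\vp+\chi d,\qquad \chi(t)=\max(1-2t,-1).
\]
Then $\psi(0)=\vp_+^l$ and $\psi(S)-\vp_-^l=\cT\vp(S)-\cT\vp_-^k$. By Lemma \ref{lem:transfer}, the last function differs from $y$ by at most $Ch^2(\|A_ky\|+\|y\|)$. Thus \eqref{eq:reg} gives
\[
\kappa\|\psi(S)-\vp_-^l\|^2\le\kappa\|y\|^2+CUh^2 .
\]
Write $\psi_t+G_l(\psi)=a+r$, where
\[
a=P_l\big(\alpha+(\cT\vp-\vp)_t\big)+\chi'd,\qquad r=G_l(\psi)-P_lG_k(\vp).
\]
Lemmas \ref{lem:transfer} and \ref{lem:stable} and the bound \eqref{eq:reg} give
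\begin{gather*}
\|r\|\le Ch^2\big(1+\|G_k(\vp)\|+\|f(\vp)\|\big)\le Ch^2\sqrt U,\\
\|(\cT\vp-\vp)_t\|\le Ch^2\big(\|A_k\vp_t\|+\|\vp_t\|\big).
\end{gather*}
Since $2\vp_t=\alpha-\beta$, it follows that
\[
\int_0^S\|a\|^2\le\int_0^S\|\alpha\|^2+CUh^2,\qquad \int_0^S\|\psi_t\|\le\frac{CL}{\sqrt U}.
\]
Lemma \ref{lem:reparam} yields $u_l\le u_k+C(U+L)h^2$, and $U\le2L$.
\end{proof}

\section{Discretization in time}\label{sec:time}
In this section $h>0$ is fixed and is omitted from $A$, $G$, $H$, $P$ and $\vp_\pm$. Put $\tau=S/N$, $t_n=n\tau$, $\partial z^n=(z^{n+1}-z^n)/\tau$ and $\|z\|_\tau^2=\tau\sum_{n=0}^{N-1}\|z^n\|^2$. The fully discrete value is
\[
\tilde u=\min\Big\{\half\|\alpha\|_\tau^2+\kappa\|\vp^N-\vp_-\|^2:\ \partial\vp^n+G(\vp^n)=\alpha^n,\ \vp^0=\vp_+\Big\}.
\]
The minimum is attained, by coercivity in finite dimensions. Varying $\vp^1,\dots,\vp^N$ shows that a minimizer satisfies
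\begin{equation}\label{eq:SE}
\alpha^{n-1}=\big(1-\tau H(\vp^n)\big)\alpha^n,\qquad \alpha^{N-1}=-2\kappa(\vp^N-\vp_-),
\end{equation}
where the last relation is replaced by $\vp^N=\vp_-$ if $\kappa=\infty$. With $\lambda^{n+1}=-\alpha^n$, the state equation and \eqref{eq:SE} form the Symplectic Euler scheme of \cite{S}.

Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues $\mu\le1/\tau$, and let $Q=1-\Pi$. On $\Pi X_h$ the operator $B=1-\tau A$ satisfies $0\le B\le1$.

\begin{lemma}\label{lem:lin}
If $z^{n+1}=Bz^n+\tau g^n$ in $\Pi X_h$, then $\max_n\|A^{1/2}z^n\|$ and $\|Az\|_\tau$ are both at most $\|A^{1/2}z^0\|+\|g\|_\tau$.
\end{lemma}
\begin{proof}
Expand in eigenvectors. The bounds follow from the inequalities of Cauchy-Schwarz and Young, because $\tau\mu\sum_{j\ge0}(1-\tau\mu)^j=1$.
\end{proof}

On $QX_h$ the amplification factors $1-\tau\mu$ are negative and may be very large. Growing modes can, however, be estimated backwards from the final time. Only factors close to $-1$ cause trouble.

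\begin{thm}\label{thm:time}
Let $L\ge L_1$, $S\ge1$, $0<\kappa\le\infty$ and $0<h,\tau\le c_1$, and put $W=1+u_h$. Then $\tilde u\le u_h+CW\tau$. There is a constant $C_1$ such that, if
\begin{equation}\label{eq:NR}
|\mu-2/\tau|\ge D:=C_1\big(\sqrt L+L/\kappa\big)
\end{equation}
for all eigenvalues $\mu>1/\tau$ of $A$, then also $u_h\le\tilde u+CW\tau$.
\end{thm}
\begin{proof}
The constants $C$ below do not depend on $C_1\ge1$. By Theorems \ref{thm:size} and \ref{thm:space}, $W\le CL$.

\emph{Step 1.} Sample a minimizer $\vp$ of \eqref{eq:uh} at the times $t_n$. The resulting discrete control differs from the mean of $\alpha$ over $[t_n,t_{n+1}]$ by at most $\int_{t_n}^{t_{n+1}}\|H\vp_t\|dt$. By \eqref{eq:reg} this difference is at most $C\tau\sqrt W$ in $\|\cdot\|_\tau$. This proves the first assertion, and in particular $\tilde u\le CW$.

\emph{Step 2.} From now on assume \eqref{eq:NR}, and let $(\vp^n,\alpha^n)$ be a minimizer for $\tilde u$. Since $\|A^{-1}Q\|\le\tau$, the contraction principle gives for each $p\in\Pi X_h$ a unique solution $q(p)\in QX_h$ of $QG(p+q)=0$. The maps $q$ and $Aq$ have Lipschitz constants $C\tau$ and $C$. Put $\Phi(p)=p+q(p)$. Then
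\[
G(\Phi(p))=Ap+F(p)\in\Pi X_h,
\]
where $F$ has Lipschitz constant $C$, and this is the gradient of $E\circ\Phi$. Also $\Phi(\Pi\vp_\pm)=\vp_\pm$. Define
\begin{gather*}
p^n=\Pi\vp^n,\quad \Phi^n=\Phi(p^n),\quad v^n=\partial p^n,\quad w^n=G(\Phi^n),\quad a^n=\Pi\alpha^n,\\
z^n=\vp^n-\Phi^n\in QX_h,\quad b^n=P\big(f(\vp^n)-f(\Phi^n)\big),\quad y=\Pi(\vp^N-\vp_-).
\end{gather*}
Then $z^0=w^0=0$ and $\|b^n\|\le C\|z^n\|$, and the state equation splits into
\begin{equation}\label{eq:split}
v+w=a-\Pi b,\qquad \partial z+Az=Q\alpha-\partial q(p)-Qb .
\end{equation}
The cost splits as
\[
\tilde u=\tfrac12\|a\|_\tau^2+\kappa\|y\|^2+Z,\qquad Z=\tfrac12\|Q\alpha\|_\tau^2+\kappa\|Q(\vp^N-\vp_-)\|^2 .
\]
Because $\tau A\le1$ on $\Pi X_h$, Taylor's formula gives
\[
E(\Phi^{n+1})\le E(\Phi^n)+\tau(w^n,v^n)+\tfrac34\tau\|v^n\|^2 .
\]
Inserting $w=a-\Pi b-v$ and summing, we get
\begin{equation}\label{eq:denergy}
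\max_nE(\Phi^n)+\|v\|_\tau^2\le C\big(W+\|z\|_\tau^2\big).
\end{equation}

\emph{Step 3.} We estimate $z$. Let $g$ be the right side of the second equation in \eqref{eq:split}. In an eigenmode that equation reads $z^{n+1}=rz^n+\tau g^n$, with $r=1-\tau\mu$. By \eqref{eq:NR}, either $|r|\le1-\tau D$ or $|r|\ge1+\tau D$. In the first case we solve forwards from $z^0=0$, and in the second backwards from $z^N$. Young's inequality gives
\[
\|z\|_\tau\le D^{-1}\|g\|_\tau+D^{-1/2}\|z^N\| .
\]
By \eqref{eq:denergy}, $\|g\|_\tau^2\le C(Z+\tau^2W+\|z\|_\tau^2)$. Moreover $\|z^N\|\le\|Q(\vp^N-\vp_-)\|+C\tau\|y\|$, so $\|z^N\|^2\le C\kappa^{-1}(Z+\tau^2W)$. Since $D^{-2}+(\kappa D)^{-1}\le2/(C_1L)$ and $W\le CL$, we conclude for large $C_1$ that
\begin{equation}\label{eq:z}
W\|z\|_\tau^2\le\frac C{C_1}\big(Z+\tau^2W\big).
\end{equation}
In particular $\|z\|_\tau\le C$, and the right side of \eqref{eq:denergy} is at most $CW$.

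\emph{Step 4.} We show that there is a sequence $\hat a$ in $\Pi X_h$ with
\begin{equation}\label{eq:ahat}
\|a-\hat a\|_\tau\le C\|z\|_\tau,\qquad \max_n\|\hat a^n\|_1+\|\hat a\|_\tau+\|A\hat a\|_\tau\le C\sqrt W .
\end{equation}
By \eqref{eq:SE}, \eqref{eq:split} and $\partial w=Av+\partial F(p)$,
\begin{equation}\label{eq:aw}
a^{n-1}=Ba^n+\tau g_1^n,\qquad w^{n+1}=Bw^n+\tau\big(Aa^n-A\Pi b^n+g_2^n\big),
\end{equation}
where $\|g_1\|_\tau+\|g_2\|_\tau\le C\sqrt W$. Write $a^n=B^{N-1-n}\zeta+a_1^n$ with $\zeta=a^{N-1}$. Lemma \ref{lem:lin} in reversed time gives $\|Aa_1\|_\tau\le C\sqrt W$. Let $\Sigma g=\tau\sum_{n<N}B^{N-1-n}g^n$, so that $\|A^{1/2}\Sigma g\|\le\|g\|_\tau$. Solving the second equation in \eqref{eq:aw} gives
\[
w^N=\Gamma\zeta+\Sigma(Aa_1+g_2)-A\Sigma\Pi b,\qquad \Gamma=(1-B^{2N})(1+B)^{-1}.
\]
On the other hand, $w^N=Ay+O(\|y\|)$ and $y=-\zeta/(2\kappa)$. Therefore
\[
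\Big(\Gamma+\frac A{2\kappa}\Big)\zeta=A\Sigma\Pi b-\Sigma(Aa_1+g_2)+O(\|y\|).
\]
On the modes $\mu\ge1$ we have $\Gamma\ge(1-e^{-2})/2$, because $S\ge1$. Let $\zeta_b=(\Gamma+A/2\kappa)^{-1}A\Sigma\Pi b$ on these modes, and $\zeta_b=0$ on the others. Then $\|A^{-1/2}\zeta_b\|\le C\|z\|_\tau$.

Since $\sqrt\mu/(c+\mu/2\kappa)\le C\sqrt\kappa$, the part of $A^{1/2}(\zeta-\zeta_b)$ in the modes $\mu\ge1$ has norm at most $C(\sqrt W+\sqrt\kappa\|y\|)\le C\sqrt W$. In the modes $\mu<1$, the sequence $a$ and its difference quotient are $O(\sqrt W)$ in $\|\cdot\|_\tau$. As $S\ge1$, each term of the sequence is then $O(\sqrt W)$. Hence $\|A^{1/2}(\zeta-\zeta_b)\|\le C\sqrt W$.

Put $\hat a^n=a^n-B^{N-1-n}\zeta_b$. Lemma \ref{lem:lin}, applied to $A^{-1}(a-\hat a)$, gives the first bound in \eqref{eq:ahat}, and hence the bound on $\|\hat a\|_\tau$. The sequence $\hat a$ solves the first equation in \eqref{eq:aw} with final value $\zeta-\zeta_b$. The same lemma therefore bounds $\max_n\|A^{1/2}\hat a^n\|$ and $\|A\hat a\|_\tau$. The equation then bounds the difference quotient of $\hat a$, and with it $\max_n\|\hat a^n\|$. This proves \eqref{eq:ahat}.

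Applying Lemma \ref{lem:lin} to $w$, and using \eqref{eq:ahat}, $\tau A\Pi\le1$ and $v=a-\Pi b-w$, we also obtain
\begin{equation}\label{eq:Av}
\tau\|Av\|_\tau\le C\big(\tau\sqrt W+\|z\|_\tau\big).
\end{equation}

\emph{Step 5.} Let $\psi$ be the piecewise linear path with $\psi(t_n)=\Phi^n$. It starts at $\vp_+$, and $\|\psi(S)-\vp_-\|^2\le(1+C\tau^2)\|y\|^2$. On $(t_n,t_{n+1})$,
\[
\psi_t+G(\psi)=a^n+\rho,\qquad \rho=-\Pi b^n+(t-t_n)Av^n+O(\tau\|v^n\|).
\]
By \eqref{eq:Av}, $\int\|\rho\|^2\le C(\tau^2W+\|z\|_\tau^2)$. In the cross term $\int(a,\rho)$ we replace $a$ by $\hat a$, and write $(\hat a,Av)=(A\hat a,v)$. By \eqref{eq:ahat}, using $\psi$ in \eqref{eq:uh} gives
\begin{equation}\label{eq:almost}
u_h\le\tilde u-Z+C\big(W\tau+\|z\|_\tau^2\big)+\tau\sum_n|(\hat a^n,b^n)| .
\end{equation}
With $g^n=f'(\Phi^n)\hat a^n\in H_0^1$ we have
\[
|(\hat a^n,b^n)|\le|(g^n,z^n)|+C\sqrt W\|z^n\|^2 .
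\]
By \eqref{eq:denergy} and \eqref{eq:ahat}, $\|g_x^n\|\le C\sqrt W\|\hat a^n\|_1$ and $\|g_x\|_\tau\le CW$. If $Q\ne0$ then $h^2<12\tau$, because $A\le12/h^2$. Hence
\[
|(g^n,z^n)|\le\|g^n-Rg^n\|\,\|z^n\|+\|A^{1/2}Rg^n\|\,\|A^{-1/2}z^n\|\le C\sqrt\tau\,\|g_x^n\|\,\|z^n\| .
\]
The last term in \eqref{eq:almost} is thus at most $CW(\tau+\|z\|_\tau^2)$. By \eqref{eq:z},
\[
u_h\le\tilde u+CW\tau-(1-C/C_1)Z ,
\]
and it remains to take $C_1\ge C$.
\end{proof}

\begin{cor}\label{cor:main}
For $L\ge L_1$, $S\ge1$, $0<\kappa\le\infty$ and $0<h,\tau\le c_1$ satisfying \eqref{eq:NR},
\[
|u-\tilde u|\le C(Lh^2+U\tau).
\]
In the original variables this is \eqref{eq:main2}, under condition \eqref{eq:NR0}.
\end{cor}
\begin{proof}
Combine Theorems \ref{thm:space} and \ref{thm:time} with $W\le C(U+Lh^2)$. The scaling \eqref{eq:scale} multiplies the eigenvalues in \eqref{eq:NR0} by $\delta$.
\end{proof}

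\begin{remark}
The $k$th eigenvalue of $A_h$ is at least $(\pi k/L)^2$, and each eigenvalue violates \eqref{eq:NR} for at most $DS+1$ values of $N$. So for fixed $L,S,\kappa$, only $O(\sqrt n)$ step numbers $N\le n$ are excluded, uniformly in $h$. None with $12\tau\le h^2$ is excluded.
\end{remark}

\section{Resonant time steps}\label{sec:res}
When an eigenvalue is close to $2/\tau$, the scheme supports an oscillation of period two at almost no cost. Through the cubic term, this oscillation lowers the barrier between the stable states. In this section the constants may depend on $L$.

\begin{thm}\label{thm:res}
For every $L>\pi$ there is $S_1$ with the following property. If $S\ge S_1$ and $\kappa\le\infty$ is sufficiently large, depending on $L$ and $S$, then there is a sequence $(h,\tau)\to0$ along which $\dist(2/\tau,\operatorname{spec}A_h)\le2$ and $\limsup\tilde u<u$.
\end{thm}
\begin{proof}
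The value $\tilde u$ increases with $\kappa$. By weak lower semicontinuity, $u$ tends to its value for $\kappa=\infty$ as $\kappa\to\infty$. It is thus enough to treat $\kappa=\infty$.

\emph{Step 1.} Let $\vp_*$ have least energy among the equilibria other than $\vp_\pm$, and put $\Delta E=E(\vp_*)-E(\vp_+)$. By the mountain pass theorem, every path from $\vp_+$ to $\vp_-$ reaches the level $E(\vp_*)$. So \eqref{eq:energy} gives $u\ge2\Delta E$ for all $S$.

An increasing and a decreasing orbit of the gradient flow emanate from every linearly unstable equilibrium \cite{M}. The limits of such orbits are not linearly unstable. For $\vp_*$ they are therefore $\vp_+$ and $\vp_-$. In particular $\|\vp_*\|<\|\vp_+\|$.

\emph{Step 2.} Put $m(p)=3(\|p\|^2-\|\vp_+\|^2)/L$. For a path $p$ and a scalar function $a(t)$ define
\[
\bar\cI(p,a)=\half\int\Big\|p_t+G_0(p)+\frac{3a^2}Lp\Big\|^2dt+\half\int\Big(a'-m(p)a-\frac{3a^3}{2L}\Big)^2dt .
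\]
We construct $(p,a)$ joining $(\vp_+,0)$ to $(\vp_-,0)$ in finite time with $\bar\cI<2\Delta E$.

Let $p_*$ be the time reversal of the orbit from $\vp_*$ to $\vp_+$, and write $m=m(p_*(t))$. As $t\to-\infty$, $p_*\to\vp_+$ exponentially in $H^2$, so $m\to0$ exponentially. As $t\to\infty$, $m$ has a negative limit. Hence $a_*(t)=\exp\int_{-\infty}^tm$ is bounded and decays exponentially at $+\infty$. For small $\ve$, use $(p_*,\ve a_*)$ on an interval $[-1/\ve,t_*]$. Since $\partial_tp_*=G_0(p_*)$ and $m'=6(p_*,\partial_tp_*)/L$, the cost is at most
\[
2\Delta E+\ve^2\int_{-1/\ve}^{t_*}a_*^2m'\,dt+C\ve^3 .
\]
Integration by parts gives $\int_{\mathbb R}a_*^2m'=-2\int_{\mathbb R}a_*^2m^2<0$.

Before this piece, keep $p=\vp_+$ and raise $a$ linearly from $0$ to $\ve a_*(-1/\ve)$ during a time $1/\ve$. Then move $p$ linearly to $p_*(-1/\ve)$ in unit time. These two pieces cost $O(\ve^3)$. After $t_*$, move linearly in unit time to $a=0$ and to a point near $\vp_*$ on the orbit leading to $\vp_-$. Follow that orbit for a long time, and join $\vp_-$ linearly. For large $t_*$ this can be done at cost below $\ve^3$.

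For small $\ve$ we have obtained $\bar\cI(p,a)<2\Delta E$. The pair is continuous and piecewise $C^1$ in $H^2\times\mathbb R$, with $|p|\le1$ and $|a|\le C\ve$. Let $S_1$ be its duration. It extends to any $S\ge S_1$ by waiting.

\emph{Step 3.} We choose the meshes. For $h=L/M$ the eigenvalues of $A_h$ are
\[
\mu_k=\Big(\frac{\pi k}L\Big)^2g\Big(\frac{\pi k}M\Big),\qquad
g(\vartheta)=\frac{6(1-\cos\vartheta)}{\vartheta^2(2+\cos\vartheta)}=1+\frac{\vartheta^2}{12}+O(\vartheta^4).
\]
Let $k\to\infty$. As $M$ runs through the integers in $[k^{3/2},2k^{3/2}]$, the eigenvalue $\mu_k$ crosses an interval of length at least $ck$ in steps of size $O(k^{-1/2})$. We can therefore choose $M$ and $N$ so that
\[
\mu_k-\frac2\tau=\mu_k-\frac{2N}S\longrightarrow\sigma:=1-\frac{3\|\vp_+\|^2}L\in(-2,1).
\]
The distance from $2/\tau$ to the other eigenvalues tends to infinity. The unit eigenvector $e$ belonging to $\mu_k$ differs from $\sqrt{2/L}\sin(\pi kx/L)$ by $o(1)$ uniformly. Thus $e\rightharpoonup0$, $e^2\rightharpoonup1/L$ and $\int e^4\to3/(2L)$.

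\emph{Step 4.} Let $P^\perp$ be the orthogonal projection onto the complement of $e$ in $X_h$. Define
\begin{align*}
\zeta_1&=-A_h^{-1}P_h\big(3a^2(e^2-1/L)p\big),\\
\zeta_2&=-(A_h-2/\tau)^{-1}P^\perp\big((3p^2-1)ae+a^3e^3\big).
\end{align*}
Both functions vanish at $t=0$ and $t=S$, and both tend to zero in $W^{1,\infty}(0,S;L^2)$. For $\zeta_1$ this follows from $\|A_h^{-1}P_hv\|\le C\|v\|_{H^{-1}}$ and the compact embedding $L^2\subset H^{-1}$. For $\zeta_2$ it follows from the spectral gap. With $\chi$ as in Theorem \ref{thm:space}, put
\[
\vp^n=\Big(Rp+\chi\,(\vp_+^h-R\vp_+)+\zeta_1+(-1)^n(ae+\zeta_2)\Big)(t_n).
\]
This sequence joins $\vp_+^h$ to $\vp_-^h$. For any sequence $z^n$,
\[
(\partial+A_h)\big((-1)^nz^n\big)=(-1)^n\big(-\partial+A_h-2/\tau\big)z^n .
\]
Since $|p\pm ae|\le2$, we also have
\[
f(p\pm ae)=f(p)+3a^2e^2p\pm\big((3p^2-1)ae+a^3e^3\big).
\]
By the choice of $\zeta_1$, $\zeta_2$ and $\sigma$, the control $\partial\vp^n+G_h(\vp^n)$ therefore equals
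\[
\Big(p_t+G_0(p)+\frac{3a^2}Lp\Big)(t_n)-(-1)^n\Big(a'-m(p)a-\frac{3a^3}{2L}\Big)(t_n)\,e,
\]
up to an error that tends to zero in $\|\cdot\|_\tau$. The two terms are asymptotically orthogonal, because $e\rightharpoonup0$. Hence $\limsup\tilde u\le\bar\cI(p,a)<2\Delta E\le u$.
\end{proof}

\section{Appendix}
We show that the potential can be modified at a level that does not depend on the parameters.

\begin{thm}
There is an absolute constant $s_0$ with the following property. Suppose that $V$ is as in the introduction, with $s\ge s_0$ and $V'''\ge0$ on $[0,\infty)$. Then, for all $L>\pi$, $S\ge1$ and $0<\kappa\le\infty$, the value $u$ is the same for $V$ as for the quartic potential.
\end{thm}
\begin{proof}
It suffices to bound the minimizers for both potentials in $L^\infty$ by an absolute constant. They exist for the quartic as well, since a bound on the action bounds the energy and hence the supremum norm. In this proof $C$ is absolute. For both potentials, $f'\ge-1$ and $\vp f''(\vp)\ge0$. The action can be written
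\[
\half\iint\big(\vp_t^2+\vp_{xx}^2+2f'(\vp)\vp_x^2+f(\vp)^2\big)+E(\vp(S))-E(\vp_+).
\]
Fix $(t_0,x_0)$, and put $y=\vp-\chi\vp_+$ and
\[
\omega=\exp\Big(-\sqrt{1+(t-t_0)^2}-\sqrt{1+(x-x_0)^2}\Big).
\]
The function $\zeta=\omega y$ is an admissible variation of a minimizer $\vp$, so
\begin{multline*}
\iint\big(\vp_t\zeta_t+\vp_{xx}\zeta_{xx}+2f'\vp_x\zeta_x+f''\vp_x^2\zeta+ff'\zeta\big)\\
+E'(\vp(S))\zeta(S)+2\kappa\int\omega y^2\big|_{t=S}=0 .
\end{multline*}
Since $E'(\vp_-)=0$ and $f'\ge-1$, the terms at $t=S$ are at least $-C\int\omega y^2|_{t=S}$. Put $m=f'(\vp)+2\ge1$. The first two derivatives of $\omega$ are $O(\omega)$, and $f''(\vp)y\ge0$ where $|\vp|\ge1$. Hence
\begin{align*}
\vp_t\zeta_t+\vp_{xx}\zeta_{xx}&\ge\omega\big(\tfrac12\vp_t^2+\tfrac12\vp_{xx}^2-C(1+y^2+\vp_x^2)\big),\\
2f'\vp_x\zeta_x+f''\vp_x^2\zeta&\ge-C\omega\big(1+my^2+\vp_x^2\big).
\end{align*}
Let $2\le r\le s$. Where $|\vp|\ge r$, convexity of $f$ on $[0,\infty)$ gives $f(\vp)/\vp\ge r^2-1$. Where $|\vp|\le r$, the potential is the quartic. Therefore
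\[
ff'\zeta\ge\omega\big(\tfrac14(r^2-1)my^2-C_r\big).
\]
Integration by parts, with $y(0)=0$, gives for every $\ve>0$
\[
\iint\omega\vp_x^2+\int\omega y^2\big|_{t=S}\le\ve\iint\omega(\vp_t^2+\vp_{xx}^2)+C_\ve\iint\omega(1+y^2).
\]
Choose $\ve$ small and then $r$ large, both absolute. For $s\ge r$ we obtain $\iint\omega(\vp_t^2+\vp_{xx}^2+y^2)\le C$. On a unit square containing $(t_0,x_0)$, the space $H^1(L^2)\cap L^2(H^2)$ embeds in $L^\infty$. Thus $|\vp(t_0,x_0)|\le C$, and we may take $s_0=\max(r,C)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} H. Amann and E. Zehnder, Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations, \emph{Ann. Scuola Norm. Sup. Pisa} 7 (1980).
\bibitem{CaP} J. Carr and R. L. Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, \emph{Comm. Pure Appl. Math.} 42 (1989).
\bibitem{CI} N. Chafee and E. F. Infante, A bifurcation problem for a nonlinear partial differential equation of parabolic type, \emph{Applicable Anal.} 4 (1974).
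\bibitem{CP} K. Chrysafinos and D. Plaka, Analysis and approximations of an optimal control problem for the Allen-Cahn equation, arXiv:2202.09149.
\bibitem{ERV} W. E, W. Ren and E. Vanden-Eijnden, Minimum action method for the study of rare events, \emph{Comm. Pure Appl. Math.} 57 (2004).
\bibitem{FJL} W. G. Faris and G. Jona-Lasinio, Large fluctuations for a nonlinear heat equation with noise, \emph{J. Phys. A} 15 (1982).
\bibitem{GLR} I. Gentil, C. L\'eonard and L. Ripani, Dynamical aspects of generalized Schr\"odinger problem via Otto calculus -- a heuristic point of view, arXiv:1806.01553.
\bibitem{H} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{HV} M. Heymann and E. Vanden-Eijnden, The geometric minimum action method: a least action principle on the space of curves, \emph{Comm. Pure Appl. Math.} 61 (2008).
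\bibitem{HJS1} J. Hong, D. Jin and D. Sheng, Convergence analysis for minimum action methods coupled with a finite difference method, arXiv:2102.04061.
\bibitem{HJS2} J. Hong, D. Jin and D. Sheng, Scheme-induced minimum action methods for SPDEs: a variational framework for convergence analysis, arXiv:2209.08341.
\bibitem{J} D. Jin, First-order convergence of finite-difference approximations to the minimum action for diffusions with multiplicative noise, arXiv:2611.19414.
\bibitem{KORV} R. V. Kohn, F. Otto, M. G. Reznikoff and E. Vanden-Eijnden, Action minimization and sharp-interface limits for the stochastic Allen-Cahn equation, \emph{Comm. Pure Appl. Math.} 60 (2007).
\bibitem{MN} C. Makridakis and R. H. Nochetto, Elliptic reconstruction and a posteriori error estimates for parabolic problems, \emph{SIAM J. Numer. Anal.} 41 (2003).
\bibitem{MS} J. Mallet-Paret and G. R. Sell, Inertial manifolds for reaction diffusion equations in higher space dimensions, \emph{J. Amer. Math. Soc.} 1 (1988).
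\bibitem{M} H. Matano, Existence of nontrivial unstable sets for equilibriums of strongly order-preserving systems, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 30 (1984).
\bibitem{NV} I. Neitzel and B. Vexler, A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems, \emph{Numer. Math.} 120 (2012).
\bibitem{S} M. Sandberg, Convergence rates for an optimally controlled Ginzburg-Landau equation, arXiv preprint, September 2008.
\bibitem{SS} M. Sandberg and A. Szepessy, Convergence rates of symplectic Pontryagin approximations in optimal control theory, \emph{M2AN Math. Model. Numer. Anal.} 40 (2006).
\bibitem{St} A. Stuart, Nonlinear instability in dissipative finite difference schemes, \emph{SIAM Rev.} 31 (1989).
\bibitem{WYZ} X. Wan, H. Yu and J. Zhai, Convergence analysis of a finite element approximation of minimum action methods, arXiv:1710.03471.
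\end{thebibliography}
\end{document}
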